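# Draw Lots or Not: Tie-Breaking and the Complexity of Learning Coalition Structures with Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Coalition Structure Learning (CSL) with multiple-bit observations, a platform repeatedly presents a game and a strategy profile to $n$ agents and sees which of them would deviate. Its goal is to recover their hidden partition into coalitions. For second-price auctions with personalized reserves, the known bounds are $\Omega(\log n)$ and $O(c\log n)$ rounds, where $c$ bounds the size of a coalition. We ask whether the answer depends on how the auction breaks ties, and show that the effect can be exponential. If ties are broken by a uniform lottery, then $1+\lceil\log_2 m\rceil$ rounds suffice for $m$ coalitions of any sizes, so the complexity is $\Theta(\log n)$. If ties are broken by a priority order, even one that the platform picks anew in each round, the complexity is $\Theta(c\log n/\log c)$. The optimal algorithm for this case nests two constructions of graphs with many induced matchings.

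## 1 Introduction

An auction platform that suspects collusion would like to know which bidders act together. Coalition Structure Learning, introduced by Xu, Ling and Fang [1], treats this as an active learning problem. The platform designs games, specifies how they should be played, and infers the coalitions from the agents' reactions.

Xu, Feng and Fang [2] studied the version in which the platform sees, for every agent, whether it would deviate. They determined the number of rounds up to a constant factor for normal-form, congestion and graphical games. Auctions were the exception. Their lower bound is about $\log_2 n$, while their algorithms use $n-1$ and $(1+\log_2 n)(1+c)+1$ rounds. The difficulty is that a coalition needs only one bidder to win an item, so their auctions expose at most one member of each coalition per round.

However, the auction in [2] has a feature that those algorithms never exploit: ties are broken uniformly at random. This is usually a matter of convention, and a platform could just as well favor the earliest bid or the smallest identifier. In this paper, we ask: *does the tie-breaking rule affect how fast coalitions can be learned?*

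It does. A lottery can make a single bad deal everyone's problem, and a coalition can then avoid the deal only by withdrawing all of its members. A priority order cannot do this to more than one coalition at a time. For example, two coalitions can be learned in two auctions under a lottery, but require $\Omega(n)$ auctions under a priority order.

### 1.1 Our Results

Table 1 summarizes our bounds. Here $m$ is the number of coalitions, and every coalition has at most $c$ members, where $2\le c<n$. All logarithms are to base 2. The algorithms are deterministic, and the lower bounds hold for randomized algorithms too.

| Tie-Breaking | Lower Bound | Complexity | Section |
|---|---|---|---|
| Lottery | $\Omega(\log n)$ | $1+\lceil\log m\rceil$ | 2.1, 3 |
| Priority | $\Omega(c\log n/\log c)$ | $O(c\log n/\log c)$ | 4, 5.2 |
| Priority, frugal coalitions* | $(1-o(1))\,c\log n/\log c$ | $(1+o(1))\,c\log n/\log c$ | 4, 5.1 |

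*Table 1: Round complexity of Multiple-bit CSL with auctions. The starred row assumes $c\to\infty$ and $c=n^{o(1)}$.*

**Lottery tie-breaking.** In exactly the model of [2], we remove the dependence on $c$. This closes the gap left there, and shows that single-item auctions are as good as arbitrary normal-form games up to a constant factor.

**Lower bound for priority tie-breaking.** Under a priority order, $\Omega(c\log n/\log c)$ rounds are necessary, whatever valuations, reserves and bids the platform specifies. The same bound holds under a lottery for algorithms that only specify zero bids, as those of [2] do.

**Algorithms for priority tie-breaking.** We match this bound using only the zero-one auctions of [2]. The main task is to make one deviation reveal $\Omega(\log c)$ bits, although an adversary chooses which member deviates. The constants in this algorithm are very large. If coalitions are *frugal*, meaning that they change as few bids as possible, a much simpler algorithm has small constants and attains the optimal leading term.

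### 1.2 Related Work

The closest work is [2], from which we take the model, the auction gadget, and the idea of finding representatives and then searching bit by bit. Counting lower bounds for CSL go back to [1]. Ties also play a role in the economics of collusion. McAfee and McMillan [3] showed that a cartel without side payments may submit identical bids and let the seller's lottery allocate the item. In our setting, the lottery works for the seller instead.

Our work is also related to learning partitions from rank, subset and pairwise queries [4, 5, 6], and to graph reconstruction from adversarially chosen maximal independent sets [7, 8]. Finding one member of each coalition is a query of the latter kind on a disjoint union of cliques. These oracles differ from ours, and tie-breaking has no counterpart in them.

Section 5.2 draws on Ruzsa–Szemerédi graphs [9], whose edges decompose into large induced matchings. Birk, Linial and Meshulam [10] used such graphs to schedule transmissions without interference, and we use them in the same spirit. Lemma 5.3 adapts the construction of Fischer et al. [11]. Lemma 5.4 is a variant of the geometric construction of Alon, Moitra and Sudakov [12], which follows Fox and Loh [13]. What we add is the reduction from CSL and the adaptive composition of the two constructions. The first alone would lose a factor of $\log\log c$, and the second needs side information that the first supplies.

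## 2 Notations and Preliminaries

The agents $N=\{1,\dots,n\}$, $n\ge3$, are partitioned into a hidden set $\mathcal S^*$ of $m$ coalitions.

**Auctions.** A query consists of valuations $\mathbf v$, reserves $\mathbf r$ and specified bids $\boldsymbol\sigma$, all in $\mathbb R_{\ge0}^n$. Given bids $\mathbf b$, the tie-breaking rule *selects* one highest bidder $i$. If $b_i>r_i$, then $i$ gets the item at price $\max(r_i,\max_{j\ne i}b_j)$. Otherwise the item is unsold. A coalition $S$ reallocates the item internally, so its utility is $\max_{j\in S}v_j$ minus the price if a member gets the item, and $0$ otherwise. Coalitions maximize expected utility. We compare two rules.

- The **lottery rule**, used in [2], selects a highest bidder uniformly at random.
- The **priority rule** selects the highest bidder that comes first in an order on $N$. The platform may choose this order as part of each query.

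**Observations.** We use the oracle of [2]. Each coalition assumes that all outsiders submit their specified bids. If its own specified bids are a best response, none of its members deviates. Otherwise it plays an adversarially chosen best response, and the members whose bids change *deviate*. The platform observes the set of deviating agents.

We call a coalition **frugal** if it always picks a best response that changes the fewest bids. A lower bound for frugal coalitions also holds in the general model.

**Definition 2.1.** For $X,Y\subseteq N$, the **auction gadget** $\mathcal A(X,Y)$ has $v_i=1$ on $X$ and $v_i=0$ elsewhere, $r_i=0$ on $Y$ and $r_i=1$ elsewhere, and $\boldsymbol\sigma=\mathbf 0$.

The next lemma combines Lemmas 4.1 and 4.2 of [2], allowing $X$ and $Y$ to overlap.

**Lemma 2.1.** *Query $\mathcal A(X,Y)$ under either rule. A coalition that meets both $X$ and $Y$ has exactly one deviating member, which lies in $Y$. No other coalition deviates.*

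*Proof.* The specified bids give utility $0$. A coalition that misses $X$ or $Y$ cannot do better. A coalition that meets both can get the maximum utility $1$. It does so exactly when one member in $Y$ bids a positive amount and its other members bid zero. ∎

In particular, $\mathcal A(N,N)$ returns a set $R$ containing one **representative** of each coalition.

### 2.1 Lower Bound of the Number of Rounds

In lower bounds, an algorithm may be randomized and must succeed with probability at least $2/3$ on every permitted structure.

**Lemma 2.2.** *Fix a family $\mathcal F$ of structures, and fix the coalitions' response to every query. If each query has at most $B$ possible observations on $\mathcal F$, then learning $\mathcal F$ takes at least $\log(2|\mathcal F|/3)/\log B$ rounds.*

*Proof.* For each fixed random seed, an algorithm with $\rho$ rounds is correct on at most $B^\rho$ structures. Averaging over seeds gives $B^\rho\ge 2|\mathcal F|/3$. ∎

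We can always take $B=2^n$. There are at least $\lfloor n/2\rfloor!$ structures with coalitions of size at most two, so $\Omega(\log n)$ rounds are needed for every $c\ge2$. There are at least $m^{n-m}$ structures with exactly $m$ coalitions, so these need at least $(1-m/n)\log m-1/n$ rounds.

## 3 Multiple-bit CSL with Lottery Tie-Breaking

We start with a gadget in which all agents are tied.

**Definition 3.1.** For $X\subseteq N$, the **lottery gadget** $\mathcal L(X)$ has $v_i=1$ on $X$ and $v_i=0$ elsewhere, $\mathbf r=\mathbf 0$, and $\boldsymbol\sigma=\mathbf 1$.

**Lemma 3.1.** *Suppose $m\ge2$, and query $\mathcal L(X)$ under the lottery rule. An agent deviates if and only if its coalition misses $X$.*

*Proof.* Every coalition $S$ faces an outside bid of $1$, so it pays at least $1$ whenever it wins. Its best utility is therefore $0$, which it can get by bidding zero.

If $S$ meets $X$, the specified bids give it the item at exactly its value, or give it nothing. They are a best response, so no member deviates.

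If $S$ misses $X$, winning gives it negative utility. It wins with positive probability whenever some member bids at least $1$. Hence every best response lowers the bid of every member. ∎

Intuitively, the lottery gadget broadcasts one bit from each representative to its whole coalition. Algorithm 1 uses it to broadcast the representative's name.

> **Algorithm 1: Bitwise Broadcast**
> 1. Query $\mathcal A(N,N)$ to get $R$. If $|R|=1$, return $\{N\}$.
> 2. Give the representatives distinct binary strings of length $\lceil\log m\rceil$.
> 3. For each position, let $X$ be the representatives with a $1$ there, and query $\mathcal L(X)$. Record $0$ for each deviating agent and $1$ for every other agent.
> 4. Group the agents by their recorded strings.

**Theorem 3.1.** *Under the lottery rule, Algorithm 1 learns $\mathcal S^*$ in $1+\lceil\log m\rceil$ rounds.*

*Proof.* By Lemma 3.1, the string recorded for an agent is that of its representative. These strings are distinct, so the output is $\mathcal S^*$. Line 1 uses one query, and Line 3 uses one per position. ∎

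By Section 2.1, the worst-case complexity is $\Theta(\log n)$ for every $c\ge 2$. For each $m\le n/\log n$, Algorithm 1 is optimal up to an additive constant.

## 4 Lower Bound for Priority Tie-Breaking

We now show that no auction can imitate the lottery gadget under the priority rule. Fix a query. One bid *beats* another if it is higher, or if it is equal and its bidder has priority. The query determines four orderings of $N$:

1. by decreasing specified bid;
2. by decreasing valuation;
3. by increasing reserve;
4. by decreasing reserve.

In all four, ties are resolved by priority.

**Definition 4.1.** The **signature** of a coalition $S\ne N$ is $(H,\alpha,\beta,\gamma)$. Here $H$ is the longest initial segment of ordering 1 contained in $S$, and $\alpha,\beta,\gamma$ are the first members of $S$ in orderings 2, 3 and 4.

The agent $\gamma$ matters because a bidder with a high reserve can block the sale by being selected without exceeding that reserve.

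**Lemma 4.1.** *Under the priority rule, frugal coalitions can respond so that the deviating set of each $S\neq N$ depends only on the query and the signature of $S$. If $H=\varnothing$, this set has at most one member.*

*Proof.* Let $u$ be the agent following $H$ in ordering 1. Then $u\notin S$, and at the specified bids $u$ beats every other agent outside $H$. The best utility of $S$ is $\max(0,v_\alpha-\max(\sigma_u,r_\beta))$, and it is attained.

Call a bid vector for $S$ *local* if it changes only bids in $H\cup\{\beta,\gamma\}$. Under a local vector, agents outside $H\cup\{\beta,\gamma,u\}$ are beaten by $u$. They affect neither the selection nor the price that $S$ pays. So the utility of a local vector depends only on the query and the signature.

We claim that for every best response $\mathbf b$, some local best response changes no more bids. Let $j$ be the agent selected under $\mathbf b$. Obtain $\mathbf b'$ from $\mathbf b$ by restoring the specified bids on $S\setminus H$. All restored bids are beaten by $u$. There are three cases.

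- *$j\in H\cup\{u\}$.* Then $j$ is still selected under $\mathbf b'$ with the same bid, and the price does not rise. So $\mathbf b'$ is a best response.
- *$j\in S\setminus H$ and $b_j>r_j$.* Modify $\mathbf b'$ by letting $\beta$ bid above its reserve and all other bids. Since $r_\beta\le r_j$, it gets the item at a price no higher than $j$ paid.
- *$j\in S\setminus H$ and $b_j\le r_j$.* Then $\mathbf b$ has utility $0$. Modify $\mathbf b'$ by letting $\gamma$ bid $r_\gamma$. By the choice of $\gamma$, this bid beats every other agent's bid that $j$ beat under $\mathbf b$. These include the bid of $u$, so it also beats the restored bids. Hence $\gamma$ is selected, the item is unsold, and the utility is again $0$.

In the last two cases, $j$ must have changed its bid to beat $u$. We undid that change and made at most one new change. This proves the claim.

Thus the local best responses are the local vectors of highest utility, and they include a frugal response. Let $S$ use the lexicographically first of their smallest sets of changed bids. This choice depends only on the query and the signature. If $H=\varnothing$, then $\mathbf b'$ is the specified vector, so at most one bid changes. ∎

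**Theorem 4.1.** *Let $2\le c<n$. Under the priority rule, learning structures with coalitions of size at most $c$ takes $\Omega(c\log n/\log c)$ rounds, even if coalitions are frugal. If $c\to\infty$ and $c=n^{o(1)}$, it takes at least $(1-o(1))\,c\log n/\log c$ rounds.*

*Proof.* Let coalitions respond as in Lemma 4.1, and put $\mu=\lfloor n/c\rfloor$. Since $n<2\mu c$,
$$\frac{c\log n}{\log c}\le 2c+\frac{c\log\mu}{\log c}.$$
It suffices to show two lower bounds: (i) $\Omega(c)$, and (ii) $\Omega(c\log\mu/\log c)$ when $\mu\ge2$.

For (i), put agents $1$ and $2$ in different coalitions $S_1$ and $S_2$. Each of the agents $3,\dots,c+1$ joins one of the two by an independent fair coin. All other agents are singletons.

After each query, give the algorithm extra information. For each of the four orderings, reveal the still hidden coins in that order, until this pass has shown both outcomes or no coins remain. After a pass, either all coins are known, or membership is known on an initial segment that meets both $S_1$ and $S_2$. So the four passes determine all signatures, and hence the observation. The hidden coins therefore remain independent and fair.

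Each pass reveals at most three coins in expectation. By Markov's inequality, all $c-1$ coins are revealed within $\rho$ rounds with probability at most $12\rho/(c-1)$. If a coin remains hidden, the output is correct with probability at most $1/2$. Therefore $\frac23\le\frac12+\frac{6\rho}{c-1}$, which gives $\rho\ge(c-1)/36$.

For (ii), fix $c$ disjoint sets of $\mu$ agents. Consider the structures in which $\mu$ coalitions each take one agent from every set, and any leftover agents form one more coalition. There are $(\mu!)^{c-1}$ of them.

In any query, exactly one coalition has $H\ne\varnothing$. Its deviating set is determined by $(|H|,\alpha,\beta,\gamma)$, which has at most $n^4$ values. The other coalitions contribute at most $\mu$ deviating agents in total. So the number of possible observations is at most
$$n^4\sum_{i\le\mu}\binom ni\le n^4(en/\mu)^\mu\le(2\mu c)^4(2ec)^\mu .$$
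Lemma 2.2 gives
$$\rho\ \ge\ \frac{(c-1)\log(\mu!)-\log(3/2)}{\mu\log(2ec)+4\log(2\mu c)} .$$
Since $\mu!\ge\mu^{\mu/2}$, the numerator is $\Omega(c\mu\log\mu)$. The denominator is $O(\mu\log c)$. This proves (ii).

If $c\to\infty$ and $c=n^{o(1)}$, the numerator is $(1-o(1))\,c\mu\log n$ and the denominator is $(1+o(1))\,\mu\log c$. This gives the sharper bound. ∎

Taking $c=n-1$ in (i) shows that two coalitions need $(n-2)/36$ rounds, whereas Algorithm 1 uses two.

When $\boldsymbol\sigma=\mathbf 0$, the frugal responses are the same under both rules: a coalition either stays, or lets one member of lowest reserve bid above that reserve. Hence Theorem 4.1 also applies under the lottery rule to every algorithm that only specifies zero bids.

## 5 Multiple-bit CSL with Priority Tie-Breaking

The algorithms in this section only specify zero bids, and they work under either rule. We need two notions.

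A **layer** is a set with at most one member from each coalition. A **labeling** $f$ assigns a label to each coalition, and the platform can choose one by labeling the representatives. We write $f(i)$ for the label of agent $i$'s coalition. To *learn $f$ on $U$* is to find $f(i)$ for all $i\in U$.

**Lemma 5.1.** *(i) If every coalition has at most $s$ members in $U$, then at most $s$ queries split $U$ into at most $s$ layers. (ii) A labeling with $K$ possible labels can be learned on a layer with $\lceil\log K\rceil$ queries.*

*Proof.* For (i), query $\mathcal A(N,U)$, remove the deviating agents from $U$ as a layer, and repeat. Each query removes one member of every coalition that still meets $U$.

For (ii), write the labels in binary. For each bit, query $\mathcal A(X,U)$, where $U$ is the layer and $X$ is the set of representatives with that bit equal to $1$. By Lemma 2.1, the deviating agents are exactly the agents of $U$ with that bit equal to $1$. ∎

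Applied to $N$, part (i) produces exactly as many layers as the largest coalition has members. We denote this number by $s\le c$ and take the first layer as $R$. If $s=1$ we are done, so assume $s\ge2$.

Lemma 5.1 alone gives $O(c\log n)$ rounds, by learning one bit per layer in each round. To match Theorem 4.1, we must learn $\Omega(\log c)$ bits at an amortized cost of $O(1)$ rounds per layer.

### 5.1 Frugal Coalitions

We first give a simple algorithm for frugal coalitions. Each representative's valuation is its label, and each layer faces a descending reserve. The first reserve at which an agent deviates reveals its label. The layers start one round apart, so they can all descend at once without blocking each other.

> **Algorithm 2: Descending Reserves** (with an integer parameter $k\ge2$)
> 1. Split $N$ into layers $R,U_1,\dots,U_{s-1}$.
> 2. Give the representatives distinct strings of length $\lceil\log_k m\rceil$ over $\{1,\dots,k\}$.
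> 3. For each position, let $f$ be the labeling by that position, and mark $N\setminus R$ as unresolved. For $\tau=1,\dots,s+k-2$:
>    - (a) Give each unresolved agent of $U_\ell$, $\ell\le\tau$, the *level* $j=k-(\tau-\ell)$ and the reserve $j-\frac12$. Give all other agents the reserve $k+1$.
>    - (b) Query these reserves, with $v_i=f(i)$ on $R$, $v_i=0$ elsewhere, and $\boldsymbol\sigma=\mathbf 0$.
>    - (c) Mark each deviating agent as resolved, and record its level as its label.
> 4. Group the agents by their strings.

**Theorem 5.1.** *For frugal coalitions, Algorithm 2 learns $\mathcal S^*$ in at most $c+(c+k-2)\lceil\log_k m\rceil$ rounds.*

*Proof.* We first show correctness, using the invariant that an agent's level is at least its label. This holds when the agent starts at level $k$.

Consider a coalition with label $x$. Its members that have levels lie in different layers, so their levels are distinct and at least $x$. If none has level $x$, all its reserves exceed its value $x$, and it does not deviate. If one has level $x$, the coalition can profit only by letting this member win. Changing this one bid is a best response, so a frugal coalition changes no other.

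Thus an agent deviates exactly when its level equals its label, and the invariant is preserved. The last layer reaches level $1$ at $\tau=s+k-2$, so every label is recorded correctly.

For the complexity, Line 1 uses $s$ queries, and each position uses $s+k-2$. ∎

With $k=c$, the bound is at most $c+2c\lceil\log_c m\rceil$. With $k=\lceil c/\log c\rceil$, it is $(1+o(1))\,c\log n/\log c$ whenever $c\to\infty$ and $c=n^{o(1)}$. This matches Theorem 4.1, including the constant.

### 5.2 Arbitrary Best Responses

Algorithm 2 fails in the general model. When the price is positive, the other members of a winning coalition can move their bids below it at no cost, and so produce misleading deviations. We therefore return to auction gadgets, where the price is zero.

The plan is to test many layers in each gadget, while ensuring that a coalition meeting $X$ has at most one member in $Y$. The round in which an agent deviates will then identify its label.

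**Definition 5.1.** A **schedule** has finite sets $\Lambda$ of labels, $I$ of indices and $T$ of slots. Each label $x$ has a set $T_x\subseteq T$ of *active* slots. For each index $\ell$, it also has a slot $t_\ell(x)\in T$ and a *hint* $h_\ell(x)$, which may be the failure symbol $\bot$. We require:

- **(S1)** For each $x$, the map $\ell\mapsto t_\ell(x)$ is injective.
- **(S2)** If $h_\ell(x)=h_\ell(y)\ne\bot$, then $t_\ell(y)\in T_x$ if and only if $y=x$.

**Lemma 5.2.** *Fix a schedule, a labeling $f$ with labels in $\Lambda$, and disjoint, possibly empty layers $(U_\ell)_{\ell\in I}$. Suppose that the hint $h_\ell(f(i))$ of every $i\in U_\ell$ is known. Then $|T|$ queries reveal $f(i)$ for all these agents whose hint is not $\bot$.*

*Proof.* For each slot $t$, query $\mathcal A(X_t,Y_t)$, defined as follows. The set $X_t$ consists of the representatives $a$ with $t\in T_{f(a)}$. An agent $i\in U_\ell$ with hint $\eta\ne\bot$ belongs to $Y_t$ if $t=t_\ell(y)$ for some label $y$ with $h_\ell(y)=\eta$.

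Consider a coalition with label $x$ that meets $X_t$, so that $t\in T_x$. If it has a member in $U_\ell\cap Y_t$, then (S2) gives $t=t_\ell(x)$. By (S1), this holds for at most one $\ell$. So the coalition has at most one member in $Y_t$.

Conversely, let $i\in U_\ell$ have label $x$ and a hint other than $\bot$. For $t=t_\ell(x)$, we have $i\in Y_t$, and $t\in T_x$ by (S2). By Lemma 2.1, agent $i$ therefore deviates in slot $t_\ell(x)$ and in no other.

Finally, this slot and the hint determine $x$. If $y$ has the same slot and hint, then $t_\ell(y)\in T_x$, so $y=x$ by (S2). ∎

We construct two schedules. Both use Hoeffding's inequality [14]: a sum $Z$ of $D$ independent mean-zero variables, each confined to an interval of length $w$, satisfies $\Pr[|Z|>\lambda]\le2\exp(-2\lambda^2/(Dw^2))$.

The first schedule has hints of only two bits, and it reveals $d$ bits using $2^{O(d\log d)}$ layers.

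**Lemma 5.3.** *Let $d\ge3$ and $P=(8d)^{8d}$. A labeling with at most $2^d+1$ possible labels can be learned on $P$ disjoint layers with at most $32P$ queries.*

*Proof.* Put $D=8d$. Let $\Lambda\subseteq\{-1,1\}^D$ be a maximal set with $|\langle x,y\rangle|\le D/2$ for all distinct $x,y\in\Lambda$. By Hoeffding's inequality, each $x$ violates this bound with at most a $2e^{-d}$ fraction of all vectors. Maximality gives $|\Lambda|\ge e^d/2\ge2^d+1$, so we can encode the labels in $\Lambda$.

Split the residues modulo $2D$ into the four intervals $W_j=[jD/2,(j+1)D/2)$, $j=0,\dots,3$. Take
$$I=\{1,\dots,D\}^D,\qquad T=\{0,\dots,D+1\}^D\times\{0,1,2,3\}.$$
Let $h_\ell(x)$ be the $j$ with $\langle\ell,x\rangle\bmod 2D\in W_j$, and define
$$t_\ell(x)=(\ell+x,\,h_\ell(x)),\qquad T_x=\{(z,j)\in T:\langle z-x,x\rangle\bmod 2D\in W_j\}.$$

Property (S1) is immediate. For (S2), let $h_\ell(x)=h_\ell(y)=j$, and note that
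$$\langle \ell+y-x,x\rangle=\langle\ell,x\rangle+(\langle y,x\rangle-D).$$
If $y=x$, the last term is zero, so the residue lies in $W_j$. If $y\ne x$, the last term lies in $[-3D/2,-D/2]$. It is then at distance at least $D/2$ from every multiple of $2D$, so it moves the residue out of $W_j$.

Each $h_\ell\circ f$ is a labeling with four labels. Learning it on layer $\ell$ takes two queries by Lemma 5.1(ii). Lemma 5.2 then uses $|T|=4(D+2)^D\le4e^2P<30P$ queries. ∎

The second schedule also uses $2^{O(d\log d)}$ layers. It needs hints of about $d$ bits, but it reveals $\Theta(d\log d)$ bits.

**Lemma 5.4.** *Let $d$ be sufficiently large, and put $q=\lfloor d^{1/8}\rfloor$, $Q=q^d$ and $\varepsilon=2e^{-\sqrt d/32}$. There is a schedule with the following properties:*

- *$|I|=|T|=Q$ and $\log|\Lambda|=\Theta(d\log d)$;*
- *all hints lie in $\{0,1\}^d\cup\{\bot\}$;*
- *each label has hint $\bot$ for at most $\varepsilon Q$ indices.*

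*Proof.* Let $I=T=G=\{0,\dots,q-1\}^d$. A Hamming ball of radius $d/2$ in $G$ has at most $2^dq^{d/2}$ points. So a maximal subset of $G$ with pairwise Hamming distances greater than $d/2$ has at least $(\sqrt q/2)^d$ points. Their squared Euclidean norms take at most $dq^2$ values. Let $\Lambda$ be the largest class of equal norm. Then
$$\frac{(\sqrt q/2)^d}{dq^2}\le|\Lambda|\le q^d,$$
so $\log|\Lambda|=\Theta(d\log d)$. Moreover, distinct $x,y\in\Lambda$ satisfy
$$\langle y-x,x\rangle=-\tfrac12\|x-y\|_2^2<-d/4.\tag{1}$$

Let $o=(\frac{q-1}2,\dots,\frac{q-1}2)$, and define
$$T_x=\{t\in G:|\langle t-o,x\rangle|\le d/8\},\qquad t_\ell(x)=(\ell+x)\bmod q,$$
where the reduction is coordinatewise. Write $t_\ell(x)=\ell+x-q\,\kappa_\ell(x)$, so that $\kappa_\ell(x)\in\{0,1\}^d$ records the coordinates that wrap around. The hint $h_\ell(x)$ is $\kappa_\ell(x)$ if $t_\ell(x)\in T_x$, and $\bot$ otherwise.

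For each $x$, the map $\ell\mapsto t_\ell(x)$ is a bijection of $G$, which gives (S1). It also shows that the fraction of indices with hint $\bot$ is the probability that a uniform $t\in G$ lies outside $T_x$. By Hoeffding's inequality with $w=q^2$, this is at most $2\exp(-d/(32q^4))\le\varepsilon$.

For (S2), let $h_\ell(x)=h_\ell(y)\ne\bot$. Then $t_\ell(x)\in T_x$ by definition. The same coordinates wrap around for $x$ and $y$, so $t_\ell(y)-t_\ell(x)=y-x$. If $y\ne x$, then (1) gives
$$\langle t_\ell(y)-o,x\rangle<d/8-d/4=-d/8 .$$
Hence $t_\ell(y)\notin T_x$. ∎

The two schedules fit together, because the first learns just enough to provide the hints of the second. There is one obstacle. Lemma 5.3 needs many layers to learn the *same* labeling, whereas the hints of Lemma 5.4 depend on the layer's index. We resolve this by arranging the layers in a grid. Layers in a column share an index and learn their hints together. Layers in a row have distinct indices and run the second schedule together.

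> **Algorithm 3: Nested Schedules** (with a sufficiently large absolute constant $s_0$)
> 1. Split $N$ into $s$ layers. If $s<s_0$, learn an injective labeling on every layer by Lemma 5.1(ii), and return the resulting groups.
> 2. Let $d$ be the largest integer with $(9d)^{9d}\le s$. Take $P$ from Lemma 5.3 and the schedule from Lemma 5.4. Put $K=|\Lambda|$.
> 3. Adding empty layers if needed, arrange the layers in $\lceil s/(PQ)\rceil$ grids. Each grid has $P$ rows and $Q$ columns, with the columns indexed by $I$.
> 4. Give the representatives distinct strings of length $\lceil\log_K m\rceil$ over $\Lambda$.
> 5. For each position, let $f$ be the labeling by that position. For each grid:
>    - (a) In each column $\ell$, learn $h_\ell\circ f$ by Lemma 5.3.
>    - (b) In each row, apply Lemma 5.2 to learn $f$ on the agents whose hint is not $\bot$.
>    - (c) Split the remaining agents of the grid into new layers, and learn $f$ on them, by Lemma 5.1.
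> 6. Group the agents by their strings.

**Theorem 5.2.** *Under either rule and with arbitrary best responses, Algorithm 3 learns $\mathcal S^*$ in $O(c\log n/\log c)$ rounds.*

*Proof.* We first show correctness. In Line 5(a), $h_\ell\circ f$ has at most $2^d+1$ labels and is known on the representatives. So Lemma 5.3 applies, and it gives every agent of the grid its hint. Each row has one layer for each index in $I$, so Lemma 5.2 applies in Line 5(b). Line 5(c) handles all other agents. Thus we learn, for every agent, the string of its representative.

Next, we count the queries. If $s<s_0$, Line 1 uses $O(\log n)$ queries, which suffices. Otherwise, consider one position and one grid.

- Line 5(a) uses at most $32P$ queries per column, or $32PQ$ in total.
- Line 5(b) uses $Q$ queries per row, or $PQ$ in total.
- In Line 5(c), a coalition has remaining members in at most $\varepsilon Q$ columns, with at most $P$ in each. By Lemma 5.1, this line uses at most $\varepsilon PQ(1+\lceil\log K\rceil)$ queries. This is at most $PQ$ for large $s_0$, since $\varepsilon\,d\log d\to0$.

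Each grid thus costs at most $34PQ$ queries. Since $PQ\le(9d)^{9d}\le s$, the grids contain at most $2s$ layers. So the total number of queries is at most
$$s+68\,s\left\lceil\frac{\log m}{\log K}\right\rceil .$$
By the maximality of $d$, we have $\log K=\Theta(d\log d)=\Theta(\log s)$. As $m\le n$ and $2\le s\le c<n$, the total is $O(s\log n/\log s)=O(c\log n/\log c)$. ∎

Algorithm 3 needs no prior knowledge of $c$ or $m$. Together, Theorems 4.1 and 5.2 show that the complexity under the priority rule is $\Theta(c\log n/\log c)$ for all $2\le c<n$.

## 6 Conclusion and Future Work

We determined the round complexity of Multiple-bit CSL with second-price auctions under the two standard tie-breaking rules. It is $\Theta(\log n)$ with a lottery and $\Theta(c\log n/\log c)$ with a priority order. A platform that wants to detect large coalitions can therefore gain exponentially by drawing lots.

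Several questions remain:

1. What is the leading constant under the priority rule when best responses are arbitrary?
2. How does the complexity change between the two extremes, when a lottery may involve only a limited number of bidders?
3. Like the gadget of [2], the lottery gadget requires control over valuations and relies on indifferent coalitions staying put. Does the separation survive when valuations are random, as in [1], or known only approximately?
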